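# Vanishing Loss Does Not Enforce Periodicity for Physics-Informed Neural Networks Solving the One-Dimensional Cahn–Hilliard Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) often impose periodicity by penalizing the mismatch of the network and its derivatives at the ends of the domain. We determine what this penalty enforces for the one-dimensional Allen–Cahn (AC) and Cahn–Hilliard (CH) equations with cubic nonlinearity and smooth periodic data. We use the continuous mean-square loss and tanh networks of unrestricted width. For AC, the squared $L^2$ error is at most a network-independent multiple of the loss. For CH, no network-independent estimate holds at any rate, even with all four periodic conditions penalized: uniformly bounded networks with vanishing loss can converge to a function with the wrong mass. We compute the relaxation of the CH loss in $C([0,T];L^p)$, $1\le p<\infty$, at every $C^4$ function. The penalty on the $j$-th derivative survives if $j\le 2-3/p$ and disappears otherwise. Finally, for networks with a fixed uniform bound, loss at most $\eta^2$ and $k$-th spatial derivative at most $M$, the worst-case $L^2$ error has order $\min\{1,\eta+\eta^{2-1/k}M^{1/k}\}$. The lower bound assumes that the solution is not identically zero at the endpoints and satisfies both size constraints with a margin.

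## 1. Introduction

Neural networks are now widely used as trial functions for partial differential equations. A physics-informed neural network [1] is trained by minimizing the residuals of the equation, the initial condition and the boundary conditions. The Allen–Cahn and Cahn–Hilliard equations are standard test problems for this approach [2].

Error estimation for PINNs rests on stability inequalities that turn small residuals into a small error [3, 4]. Zhang et al. [5] carry out this program for the periodic AC and CH equations. If all residuals have $L^2$ norm at most $\eta$, their bounds on the squared error have the form $C(\eta^2+\hat M\eta)$. The factor $\hat M$ is a boundary norm of the network itself. It contains one spatial derivative for AC and three for CH, and the loss does not control it.

For linear equations such factors can be avoided by measuring the error in a weaker norm [6, 7], and convergence has also been proved by lower semicontinuity arguments [8]. For CH, the closest result is due to Buck and Temam [9]. They give a linear error bound for networks with values in $[-1,1]$, using Neumann conditions and a regularized loss that penalizes the flux of the chemical potential. The AC estimates of [10, 11] use trial functions that satisfy the boundary conditions exactly. These works do not decide whether $\hat M$ is needed for periodic penalties.

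Several failures of residual minimization are known. A sampled loss can be overfitted [12]. The continuous $L^2$ loss can fail to control the error for Hamilton–Jacobi–Bellman equations [13] and the BGK model [14], and minimizing sequences can have incorrect limits for inviscid conservation laws [15]. The failure studied here occurs without sampling, for a dissipative equation in one dimension, and is caused by the boundary penalty.

In this work we prove three results in one space dimension, for smooth periodic data and the nonlinearity $u^3-u$.

First, for AC the factor $\hat M$ can be removed from the $L^2$ estimate, and the squared error is $O(\eta^2)$ (Theorem 3.1).

Second, for CH it cannot be removed. Theorems 4.1 and 4.2 identify all $C^4$ limits of networks whose residuals tend to zero, including all four periodic residuals. These limits are exactly the solutions of the equation that have the correct initial value and satisfy the following conditions.

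| Convergence in $C([0,T];L^p)$ | Quantities that must match at the endpoints |
|---|---|
| $1\le p<3/2$ | none |
| $3/2\le p<3$ | $u$ |
| $3\le p<\infty$ | $u,\ u_x$ |
| any $p<\infty$, with a uniform bound | $u,\ u_x,\ u_{xx}$ |

Every row admits limits other than the true solution.

Third, Theorem 4.3 gives the optimal $L^2$ estimate for uniformly bounded networks. For example, suppose $|\partial_x^3u_\theta|\le M$ throughout the domain. A bound of the form in [5] gives convergence when $M=o(\eta^{-1})$. We prove convergence when $M=o(\eta^{-5})$. This condition is optimal whenever the solution is not identically zero at the endpoints.

The counterexamples use thin boundary layers that oscillate rapidly in time. The nonlinearity converts the oscillation into a mean source at the boundary. This idea is familiar from steady streaming in fluid mechanics [16], and we implement it by a two-scale boundary layer expansion.

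Section 2 fixes the notation and the loss. Sections 3 and 4 treat the AC and CH equations, and Section 5 concludes. The appendix proves three lemmas used in Section 4.

## 2. Preliminaries on Neural Networks for Periodic Problems

### 2.1. Setup and notation

Let $D=(-1,1)$, $\Omega=D\times(0,T)$ and $f(u)=u^3-u$. The initial datum $\psi$ is smooth and $2$-periodic, and $u$ denotes the smooth periodic solution of the equation under discussion. An unmarked norm is the $L^2$ norm over $\Omega$, $D$ or $(0,T)$, as appropriate. We write $\mathcal C_p=C([0,T];L^p(D))$.

Identifying the endpoints of $D$ gives a circle $\mathbb T$. Near the identified point we use the coordinate $\xi$, with $\xi=x+1$ for $x<0$ and $\xi=x-1$ for $x>0$. For a function $v$ put
$$v_+=v(-1,\cdot),\qquad v_-=v(1,\cdot),\qquad [v]=v_+-v_-,\qquad \bar v=\tfrac12(v_++v_-).$$
Thus $[v]$ is the jump at $\xi=0$. Let $\delta$ be the Dirac mass there. Fix a smooth cutoff $\chi(\xi)\in[0,1]$, supported in $|\xi|\le1/2$ and equal to one near zero.

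### 2.2. Network architecture

A *network* $u_\theta$ is a fully connected tanh network with input $(x,t)$ and two hidden layers. Its widths and weights are unrestricted.

**Lemma 2.1.** *Networks are dense in $C^k(\overline\Omega)$ for every $k$.*

Indeed, networks with one hidden layer and a smooth nonpolynomial activation are dense in $C^k$ on compact sets [17, Theorem 4.1]. If $g$ is such a network, then $a^{-1}\tanh(ag)\to g$ in $C^k(\overline\Omega)$ as $a\to0$.

### 2.3. The physics-informed loss

Let $R[v]$ be the interior residual, and let $B_j[v]=[\partial_x^jv]$ be the periodic residuals. For $m\ge-1$ define
$$\mathcal J_m(v)=\|R[v]\|^2+\|v(\cdot,0)-\psi\|^2+\sum_{0\le j\le m}\|B_j[v]\|^2. \tag{2.1}$$
The sum is empty when $m=-1$. The analysis in [5] uses the residuals in $\mathcal J_1$ for AC and those in $\mathcal J_3$ for CH. Its boundary norms are not squared, but neither this nor a choice of fixed positive weights changes which sequences have vanishing loss.

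## 3. Physics-Informed Neural Networks for the Allen–Cahn Equation

### 3.1. The equation and its residuals

For fixed $\epsilon>0$, the AC equation is $R[u]=0$, where
$$R[v]=v_t-\epsilon^2v_{xx}+f(v).$$
It is supplemented by $u(\cdot,0)=\psi$ and $B_0[u]=B_1[u]=0$.

### 3.2. Error analysis

**Theorem 3.1.** *There is a constant $C$, depending only on $\epsilon$, $T$ and $\|u\|_\infty$, such that every $v\in C^2(\overline\Omega)$ satisfies*
$$\|v-u\|^2\le C\,\mathcal J_1(v).$$

Adding small constants to $u$ shows that the exponent is optimal.

**Proof of Theorem 3.1.** Let $a$ and $b$ be the even and odd parts of $v-u$ in $x$, restricted to $0\le x\le1$. They satisfy
$$a_t-\epsilon^2a_{xx}+a^3+3ab^2=g_1,\qquad b_t-\epsilon^2b_{xx}+b^3+3a^2b=g_2,$$
where $|g_i|\le C(a^2+b^2+|a|+|b|)+r$ and $r=|R[v](x,t)|+|R[v](-x,t)|$. The boundary values are
$$a_x(0)=b(0)=0,\qquad a_x(1)=-B_1[v]/2,\qquad b(1)=-B_0[v]/2.$$
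Young's inequality gives
$$|g_1a|\le a^4+3a^2b^2+C(a^2+b^2+r^2),$$
and the same bound for $|g_2b|$ with $a$ and $b$ interchanged.

Multiply the first equation by $a$ and use $a(1)^2\le\int_0^1(2a^2+a_x^2)$. This yields
$$\frac d{dt}\int_0^1a^2\le C_1\int_0^1(a^2+b^2+r^2)+C_1B_1[v]^2. \tag{3.1}$$
Multiply the second equation by $\varphi b$, where $\varphi=x(1-x)$ is the usual weight for rough Dirichlet data. Since
$$-\int_0^1\varphi bb_{xx}=\int_0^1(\varphi b_x^2+b^2)-\tfrac12b(1)^2,$$
we obtain
$$\frac d{dt}\int_0^1\varphi b^2+2\epsilon^2\int_0^1b^2\le C\int_0^1(a^2+\varphi b^2+r^2)+CB_0[v]^2. \tag{3.2}$$
Add $(C_1+1)/(2\epsilon^2)$ times (3.2) to (3.1). Grönwall's inequality then bounds both $\sup_t\int a^2$ and $\iint b^2$ by $C\mathcal J_1(v)$. ∎

## 4. Physics-Informed Neural Networks for the Cahn–Hilliard Equation

### 4.1. The equation

After rescaling time, the CH equation is $R[u]=0$, where from now on
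$$R[v]=v_t+v_{xxxx}-\kappa f(v)_{xx},\qquad\kappa>0.$$
It is supplemented by $u(\cdot,0)=\psi$ and $B_j[u]=0$ for $0\le j\le3$. Each of these four boundary conditions can be perturbed independently.

**Lemma 4.1.** *Let $\beta_0,\dots,\beta_3\in C_c^\infty(0,T)$ and $N\ge4$. For all sufficiently small $|s|$ there is $v\in C^N(\overline\Omega)$ with*
$$R[v]=0,\qquad v(\cdot,0)=\psi,\qquad B_j[v]=s\beta_j\quad(0\le j\le3),\qquad\|v-u\|_{C^N}\le C|s|.$$

The proof is in Appendix A.

### 4.2. The residuals

We write $\mathcal J=\mathcal J_3$ for the full loss. Regarded as a distribution on the circle, any $v\in C^4(\overline\Omega)$ satisfies
$$\partial_tv+\partial_\xi^4v-\kappa\partial_\xi^2f(v)=R[v]+B_0\delta'''+B_1\delta''+\tilde B_2\delta'+\tilde B_3\delta, \tag{4.1}$$
where
$$\tilde B_2=B_2-\kappa[f(v)],\qquad\tilde B_3=B_3-\kappa[f(v)_x].$$
In particular,
$$\frac d{dt}\int_Dv=\int_DR[v]+B_3-\kappa[f(v)_x]. \tag{4.2}$$
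The nonlinear jumps do not appear in $\mathcal J$. They can be of order one while all the $B_j$ are small.

### 4.3. Error analysis

#### 4.3.1. Networks with small residuals

A *profile* is a real function
$$W(y,\tau,t)=\sum_{|n|\le n_0}W_n(y,t)e^{in\tau}$$
whose coefficients are smooth for $y\ge0$ and for $y\le0$ separately. Write $\langle W\rangle=W_0$ for its mean in $\tau$ and $[W]$ for its jump at $y=0$. We will substitute $y=\xi/h$ and $\tau=t/h^4$.

Let $A>0$ and $\ell\in(0,1]$ be parameters that may depend on $h$. The notation $W=\mathcal O(A)$ means that $n_0$ is independent of $h$ and
$$(1+|y|)^{a_1}\big|\partial_y^{a_2}(\ell\partial_t)^{a_3}W_n\big|\le C_{a_1a_2a_3}A\qquad\text{for all }a_1,a_2,a_3\ge0.$$

**Lemma 4.2.** *Let $v$ be smooth on $\overline\Omega$, let $0<h\le1$, and suppose that, for a fixed $\gamma>0$,*
$$\nu:=h^2(1+A^2)+h^4/\ell\le Ch^\gamma.$$
*Let $V=\mathcal O(A)$ satisfy $\langle V\rangle=0$ and $V_\tau+V_{yyyy}=0$ for $y\ne0$. Suppose that $V$ vanishes for $t$ outside a compact set $S\subset(0,T)$, which may depend on $h$. Set $Q=3v_\pm\langle V^2\rangle+\langle V^3\rangle$ for $\pm y>0$, and*
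$$q_0=\int_{\mathbb R}yQ\,dy,\qquad q_1=-\int_{\mathbb R}Q\,dy,\qquad q_2=[Q],\qquad q_3=[Q_y].$$
*Then there is a profile $W=V+\mathcal O(\nu A)$, vanishing for $t\notin S$, such that $w=\chi(\xi)W(\xi/h,t/h^4,t)$ satisfies the uniform estimates*
$$R[v+w]-R[v]=O(h^2), \tag{4.3}$$
$$\sup_t\|\partial_x^kw\|_{L^p(D)}\le C_kAh^{1/p-k}\qquad(k\ge0,\ 1\le p\le\infty), \tag{4.4}$$
$$B_j[w]=h^{-j}[\partial_y^jV]_{\tau=t/h^4}+\kappa h^{2-j}\Big(q_j+O\big((h+\nu)(A^2+A^3)\big)\Big)\qquad(0\le j\le3). \tag{4.5}$$
*For fixed $k$, these estimates use only finitely many derivative bounds on $v$ and $V$. They therefore hold, uniformly, under bounds of sufficiently high finite order.*

The proof is in Appendix A. Our profiles are built from the exponentially decaying fundamental solutions of $in+\partial_y^4$,
$$G_n(y)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i\omega y}}{in+\omega^4}\,d\omega,\qquad n\ne0.$$
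Each $G_n$ is even and $C^2$, with $G_n'''(0\pm)=\pm\frac12$. Since $G_n''''=-inG_n$ away from zero, the third derivative is the only one of order at most six that jumps. The integral formula also gives $G_1(0)\ne0$, $G_1''(0)\ne0$ and
$$\operatorname{Re}G_1''''(0\pm)=-c_0,\qquad c_0=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{1+\omega^8}>0.$$

The basic example has $A\le1$, $\ell=1$, $b\in C_c^\infty(0,T)$ and
$$V=Ab(t)\operatorname{Re}\big(G_1'''(y)e^{i\tau}\big). \tag{4.6}$$
Here $\langle V^3\rangle=0$, $\langle V^2\rangle=\frac12A^2b^2|G_1'''|^2$, and $\partial_y|G_1'''|^2(0\pm)=\mp c_0$. With $c_*=3\kappa c_0$, formula (4.5) becomes
$$B_0[w]=O(A),\qquad B_1[w],\,B_2[w]=O(A^2),\qquad B_3[w]=-c_*\frac{A^2}h\,b^2\bar v+O(A^2). \tag{4.7}$$
A layer of amplitude $h^{1/2}$ can thus cancel a jump of order one in the third derivative.

For $1\le p<\infty$, put $m(p)=\lfloor2-3/p\rfloor\in\{-1,0,1\}$.

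**Theorem 4.1.** *Let $1\le p<\infty$ and $v\in C^4(\overline\Omega)$.*

*(a) There are networks $v_n\to v$ in $\mathcal C_p$ with $\mathcal J(v_n)\to\mathcal J_{m(p)}(v)$.*

*(b) There are uniformly bounded networks $v_n\to v$ in $\mathcal C_p$ with $\mathcal J(v_n)\to\mathcal J_2(v)$.*

**Proof of Theorem 4.1.** All residuals are continuous on $C^4(\overline\Omega)$. By Lemma 2.1, we may assume that $v$ is smooth and construct smooth functions instead of networks.

*Claim.* Let $v$ be smooth, and let $j\in\{0,1,2,3\}$ satisfy $j>2-3/p$. There are smooth functions $\tilde v$, with the same initial value as $v$, for which
$$\|\tilde v-v\|_{\mathcal C_p}+\|R[\tilde v]-R[v]\|+\sum_{i<j}\|B_i[\tilde v]-B_i[v]\|+\|B_j[\tilde v]\|$$
is arbitrarily small. If $j=3$, we may also require $\|\tilde v\|_\infty\le C(1+\|v\|_\infty)$ with an absolute constant $C$.

Applying the claim successively for $j=m(p)+1,\dots,3$ proves (a). Applying it for $j=3$ alone proves (b).

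For $j\le2$, we begin by choosing $b\in C_c^\infty(0,T)$ with $\|b^3+B_j[v]\|$ as small as desired.

*Case $j=0$ or $j=1$.* Let $\phi=G_1+G_1'$. This function is $C^1$, satisfies $\phi(0)\ne0$, and has
$$\int|\phi|^2>0,\qquad\int y|\phi|^2=\int y\,(|G_1|^2)'=-\int|G_1|^2\ne0.$$
Put $\phi_n(y)=\phi(n^{1/4}y)$. For $n\ge3$ and $c\in\mathbb C$, the profile
$$U=\operatorname{Re}\big(c\phi_1e^{i\tau}+\phi_ne^{in\tau}+\phi_{n+1}e^{i(n+1)\tau}\big)$$
solves $U_\tau+U_{yyyy}=0$ for $y\ne0$, and $[U]=[U_y]=0$. The only resonance among its frequencies is $1+n=n+1$, so
$$\langle U^3\rangle=\tfrac32\operatorname{Re}\big(c\phi_1\phi_n\overline{\phi_{n+1}}\big).$$
By rescaling and dominated convergence,
$$n^{(2-j)/4}\int y^{1-j}\phi_1\phi_n\overline{\phi_{n+1}}\,dy\longrightarrow\phi(0)\int y^{1-j}|\phi|^2\,dy\ne0.$$
We can therefore fix $n$ and $c$ with $(-1)^j\kappa\int y^{1-j}\langle U^3\rangle\,dy=1$.

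Apply Lemma 4.2 with $V=AbU$, $A=h^{-(2-j)/3}$ and $\ell=1$. Then $\nu\le Ch^{2/3}$, and (4.5) gives $B_j[w]=b^3+o(1)$ uniformly. If $j=1$, it also gives $B_0[w]=O(h)$. Finally,
$$\|w\|_{\mathcal C_p}\le Ch^{1/p-(2-j)/3}\to0,$$
because $j>2-3/p$. Hence $\tilde v=v+w$ has the required properties for small $h$.

*Case $j=2$.* For $N\ge2$ let $g(\tau)=c\sum_{n=1}^N\cos n\tau$. Then
$$\langle g^2\rangle=\tfrac12c^2N,\qquad\langle g^3\rangle=\tfrac38c^3N(N-1).$$
Choose $c>0$ with $\langle g^3\rangle=4/\kappa$, so that $\langle g^2\rangle=O(N^{-1/3})$. Apply Lemma 4.2 with $A=\ell=1$ and
$$V=c\,b(t)\operatorname{Re}\sum_{n=1}^NG_n'''(y)e^{in\tau}.$$
Since $V(0\pm)=\pm bg/2$, for fixed $N$ we obtain
$$B_0[w]=b\,g(t/h^4)+O(h^2),\qquad B_1[w]=O(h),$$
$$B_2[w]=b^3+\tfrac34\kappa B_0[v]\,b^2\langle g^2\rangle+O(h).$$
Moreover, $\limsup_{h\to0}\|B_0[w]\|^2\le T\|b\|_\infty^2\langle g^2\rangle$ and $\|w\|_{\mathcal C_p}=O(h^{1/p})$. Choose $N$ large and then $h$ small.

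*Case $j=3$.* Put $g=B_3[v]$. The layer (4.6) can cancel $g$ only where $g$ has the sign of $\bar v$. We first modify $v$ to arrange this.

Choose $\zeta\in C_c^\infty(\{g\ne0\}\cap(0,T))$ with $0\le\zeta\le1$ so that $g_1=\zeta g$ is as close to $g$ in $L^2$ as desired. Choose $\sigma\in C_c^\infty(0,T)$ with
$$|\sigma|\le2\|v\|_\infty+2,\qquad\sigma=(2\|v\|_\infty+2)\operatorname{sgn}g\quad\text{on }\operatorname{supp}\zeta.$$

*Step 1: changing the sign on a small set of times.* Set $P=h^{3/2}$ and $\ell=h^{15/4}$. Fix $\Theta_0\in C_c^\infty((0,1);[0,1])$ equal to one on $[1/3,2/3]$. Let $\Theta$ be the $P$-periodic function equal to $\Theta_0(t/\ell)$ on $[0,P]$. Apply Lemma 4.2 with $A=1$ and
$$V=\sigma(t)\Theta(t)\operatorname{Re}\big(e^{i\tau}G_1''(y)/G_1''(0)\big).$$
Here $\nu\le3h^{1/4}$, and the time support satisfies $|S|\le C\ell/P=Ch^{9/4}$. By (4.5), all four jumps of $w$ are $O(1/h)$. Consequently,
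$$\|B_i[w]\|\le Ch^{1/8}\quad(0\le i\le3),\qquad\bar w=\sigma\Theta\cos(t/h^4)+O(h^{1/4}). \tag{4.8}$$
Put $v'=v+w$. For small $h$ we have $\|v'\|_\infty\le C(1+\|v\|_\infty)$ with an absolute $C$, since $W=V+\mathcal O(\nu)$. By (4.4), $v'\to v$ in $\mathcal C_p$ and
$$\|v'_{xx}\|+\|v'_x\|_{L^4}^2\le C(1+|S|^{1/2}h^{-3/2})\le Ch^{-3/8}. \tag{4.9}$$

*Step 2: moving the jump onto those times.* Since $\ell/h^4\to\infty$, each interval $[iP,(i+1)P]$ contains an open set of measure at least $c\ell$ on which $\Theta=1$ and $\cos(t/h^4)>1/2$. Choose a smooth $\rho$ supported in these sets, with $0\le\rho\le CP/\ell$ and with integral $P$ over each interval. Then $F=g_1(\rho-1)$ satisfies
$$\|F\|_{L^1}\le C,\qquad\|F\|_\infty\le CP/\ell,\qquad\Big|\int_0^tF\Big|\le CP.$$
The last bound follows by integration by parts from $|\int_0^t(\rho-1)|\le P$.

Let $z$ solve $z_t+\partial_\xi^4z=F\delta$ on $\mathbb T$, with $z(\cdot,0)=0$. Its Fourier coefficients are
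$$z_n(t)=\tfrac12\int_0^te^{-(\pi n)^4(t-t')}F(t')\,dt'.$$
For fixed $h$, every time derivative of $z_n$ is $O(n^{-4})$. Together with $z_{xxxx}=-z_t$ in $\Omega$, this shows that $z$ is smooth on $\overline\Omega$, with $B_0[z]=B_1[z]=B_2[z]=0$ and $B_3[z]=F$.

Integration by parts gives $|z_n|\le CP$, and a direct estimate gives $|z_n|\le CP/(\ell n^4)$ for $n\neq0$. Summing, we get
$$\|z\|_\infty\le CP\ell^{-1/4}=Ch^{9/16}.$$
The energy identity and the identity $\int z_x^4=-3\int zz_x^2z_{xx}$ now give
$$\|z_{xx}\|^2\le\|F\|_{L^1}\|z\|_\infty\le Ch^{9/16},\qquad\|z_x\|_{L^4}^2\le3\|z\|_\infty\|z_{xx}\|\le Ch^{27/32}.$$
Put $v''=v'+z$. Pointwise in $\Omega$,
$$|R[v'']-R[v']|\le C\Big(|z|\big(|v'_{xx}|+|v'_x|^2\big)+|z_x||v'_x|+|z_x|^2+|z_{xx}|\Big).$$
By (4.9), the right side has $L^2$ norm $O(h^{3/16})$.

Thus, as $h\to0$, we have $v''\to v$ in $\mathcal C_p$, and the residuals $R,B_0,B_1,B_2$ of $v''$ converge in $L^2$ to those of $v$. In addition,
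$$\|B_3[v'']-g_1\rho\|\le\|g-g_1\|+Ch^{1/8}.$$

*Step 3: cancelling the jump.* Fix $h$ small. On $\operatorname{supp}(g_1\rho)$, (4.8) and the choice of $\sigma$ show that $\overline{v''}$ is nonzero and has the sign of $g$. Hence $g_1\rho/\overline{v''}$, extended by zero, is a nonnegative function in $C_c^\infty(0,T)$. It can be approximated uniformly by functions $c_*b^2$ with $b\in C_c^\infty(0,T)$.

Apply (4.6) to the fixed background $v''$, with a new scale $h'\to0$ and amplitude $A=\sqrt{h'}$. By (4.7), this changes $B_3$ by $-c_*b^2\overline{v''}+o(1)$. The function itself and all other residuals change by $o(1)$ uniformly. This proves the claim. ∎

#### 4.3.2. The conditions that survive

The converse requires an estimate for the cubic term near the boundary.

**Lemma 4.3.** *Let $v,e\in C^4(\overline\Omega)$ satisfy $\|e\|_{\mathcal C_1}\le1$ and $\mathcal J_{-1}(v+e)\le L$. Let $I\subset D$ be an open interval of length $r$, let $I'$ be the concentric interval of half the length, and put $\mu(t)=\|e(\cdot,t)\|_{L^1(I)}$. Then*
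$$\int_0^T\!\!\int_{I'}|e|^3\le C\,\big(\sup_t\mu\big)\Big(r^3+r^{-2}\int_0^T\mu^2\,dt\Big),$$
*where $C$ depends only on $v,\psi,L,\kappa$ and $T$.*

The proof is in Appendix A.

**Theorem 4.2.** *Let $1\le p<\infty$, and let $v_n,v\in C^4(\overline\Omega)$ with $v_n\to v$ in $\mathcal C_p$.*

*(a) $\liminf_n\mathcal J(v_n)\ge\mathcal J_{m(p)}(v)$.*

*(b) If $(v_n)$ is uniformly bounded and $\mathcal J(v_n)\to0$, then $\mathcal J_2(v)=0$.*

By Theorems 4.1(a) and 4.2(a), the relaxation (lower semicontinuous envelope) of the network loss in $\mathcal C_p$ equals $\mathcal J_{m(p)}$ at every $C^4$ function.

**Proof of Theorem 4.2.** For (a), pass to a subsequence along which $\mathcal J(v_n)$ tends to its lower limit, which we may assume finite. Let $e_n=v_n-v$. By Lemma 4.3, $e_n\to0$ in $L^3$ away from $x=\pm1$. Hence $R[v_n]\to R[v]$ in distributions on $\Omega$, and therefore weakly in $L^2$. The initial values also converge weakly in $L^2$.

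By weak lower semicontinuity of the norm, it remains to show that $B_j[v_n]\to B_j[v]$ in distributions for $0\le j\le m(p)$. Test (4.1) with
$$\varphi_j=\beta(t)\,\xi^{3-j}\chi(\xi),\qquad\beta\in C_c^\infty(0,T).$$
Among the boundary terms, only the coefficient of $\delta^{(3-j)}$ contributes. The linear terms and the interior residual pass to the limit. Since $|f(v_n)-f(v)|\le C(|e_n|+|e_n|^3)$, it suffices to prove
$$\iint_\Omega|\partial_\xi^2\varphi_j|\,|e_n|^3\to0. \tag{4.10}$$

If $p\ge3$, this is immediate. Suppose that $j=0$ and $p\ge3/2$, so that $|\partial_\xi^2\varphi_0|\le C|\xi|$. Cover $D$ by the intervals
$$I'=\{2^{-i}\le1\pm x\le2^{1-i}\},\qquad i\ge1.$$
Their concentric doubles $I$ lie in $D$ and have bounded overlap. On $I'$ we have $|\xi|\le r=|I|$, and Hölder's inequality gives $\mu\le r^{1/3}\|e_n\|_{L^{3/2}(I)}$. Lemma 4.3 yields
$$\iint_\Omega|\xi||e_n|^3\le C\|e_n\|_{\mathcal C_{3/2}}\sum_I\Big(r^{13/3}+\int_0^T\|e_n\|_{L^{3/2}(I)}^2dt\Big)\le C\|e_n\|_{\mathcal C_{3/2}}\big(1+\|e_n\|_{\mathcal C_{3/2}}^2\big).$$
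This tends to zero, which proves (a).

In (b), boundedness gives convergence in $\mathcal C_3$, so $\mathcal J_1(v)=0$ by (a). Also $|[f(v_n)]|\le C|B_0[v_n]|$, so $\tilde B_2[v_n]\to0$ in $L^2$. Since (4.10) holds for $j=2$, testing with $\varphi_2$ gives $\tilde B_2[v]=0$. As $[v]=0$, this says that $B_2[v]=0$. ∎

#### 4.3.3. Matching bounds on the total error

Fix an integer $k\ge1$ and a number $K\ge\|u\|_\infty+1$. Define the worst-case error over networks by
$$\mathcal E_k(\eta,M)=\sup\big\{\|u_\theta-u\|:\ \mathcal J(u_\theta)\le\eta^2,\ \|u_\theta\|_\infty\le K,\ \|\partial_x^ku_\theta\|_\infty\le M\big\}.$$

**Theorem 4.3.** *For $0<\eta\le1$ and $M\ge M_0:=2\|\partial_x^ku\|_\infty+2$,*
$$\mathcal E_k(\eta,M)\le C\min\{1,\ \eta+\eta^{2-1/k}M^{1/k}\}.$$
*If $u(1,\cdot)\not\equiv0$, then also*
$$\mathcal E_k(\eta,M)\ge c\min\{1,\ \eta+\eta^{2-1/k}M^{1/k}\}.$$
*The constants $c,C>0$ depend only on $u,\kappa,T,K$ and $k$.*

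**Proof of Theorem 4.3.** Set
$$h=(\eta/M)^{1/k}\le1,\qquad s=\eta^2/h=\eta^{2-1/k}M^{1/k}.$$

*Upper bound.* Let $v$ be an admissible network and $e=v-u$. Write $f(v)-f(u)=ae$, where $|a|\le3K^2+1$. In terms of the residuals of $v$, put
$$\Lambda=\|R\|+\|e(\cdot,0)\|+\|B_0\|+\|B_1\|+\|\tilde B_2\|+\|\tilde B_3\|_{L^1(0,T)}.$$
Subtract the equation for $u$ from (4.1), and take Fourier coefficients on $\mathbb T$. For $\lambda\ge1$ use the norm $\|g\|_\lambda=\|\exp(-\lambda t)g\|_{L^2(0,T)}$. With $d_n=(\pi n)^4+\lambda$, the kernel $\exp(-d_nt)$ has $L^1$ norm at most $d_n^{-1}$ and $L^2$ norm at most $d_n^{-1/2}$. Duhamel's formula and Young's convolution inequality give
$$\|\hat e_n\|_\lambda\le C\Big(d_n^{-1/2}\|\widehat{(ae)}_n\|_\lambda+\frac{\|B_0\|}{1+|n|}+\frac\Lambda{1+n^2}\Big), \tag{4.11}$$
with $C$ independent of $\lambda$. Square, sum over $n$, and fix $\lambda$ large enough to absorb the first term. This gives
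$$\|e\|\le C\Lambda. \tag{4.12}$$
Inserting (4.12) into (4.11) gives $\|\hat e_n\|\le C(\eta/|n|+\Lambda/n^2)$ for $n\ne0$.

Split $e=e^{\rm lo}+e^{\rm hi}$ at frequency $|n|=1/h$. Then
$$\|e^{\rm hi}\|+h\|\partial_xe^{\rm lo}\|\le C(\eta h^{1/2}+\Lambda h).$$
Let $I=(-1,-1+h)$, and let $e_I(t)$ be the mean of $e$ over $I$. By Poincaré's inequality, $\|e-e_I\|_{L^2(I\times(0,T))}$ obeys the same bound. Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$ give
$$|e_x(-1,t)|\le C\big(h^{-3/2}\|e-e_I\|_{L^2(I)}+h^{k-1}\|\partial_x^ke\|_\infty\big).$$
Since $h^{k-1}M=\eta/h$, it follows that
$$\|(v_x)_+\|\le C(1+\eta/h+\Lambda h^{-1/2}).$$

Now $|[f(v)]|+|[f'(v)]|\le C|B_0|$ and
$$[f(v)_x]=f'(v_-)B_1+[f'(v)]\,(v_x)_+.$$
The Cauchy–Schwarz inequality therefore gives
$$\Lambda\le C\eta\big(1+\|(v_x)_+\|\big)\le C(\eta+s)+C\sqrt s\,\Lambda.$$
If $s$ is below a fixed constant, the last term can be absorbed, and (4.12) gives $\|e\|\le C(\eta+s)$. In all cases $\|e\|\le C$, because $|e|\le2K$. These two estimates prove the upper bound.

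*Lower bound.* By Lemma 2.1 it suffices to construct functions of class $C^{\max(4,k)}$ that satisfy the three constraints strictly. The function $u+c\eta$, with $c$ small, gives $\mathcal E_k\ge c'\eta$. We may therefore assume that $s\ge\eta$ and that $\eta$ is below a fixed small constant. If $s>1$, decrease $M$ to $\eta^{1-2k}\ge M_0$. We are left with $\eta\le s\le1$, and then $h\le\eta$.

Choose a sign $\varsigma$ and a nonzero $b_0\in C_c^\infty(0,T)$ such that $\varsigma u(1,t)>0$ on $\operatorname{supp}b_0$. Let $\vartheta>0$ be small and $N$ large. Lemma 4.1 gives $v$ with
$$\mathcal J_2(v)=0,\qquad B_3[v]=\varsigma c_*\vartheta^2s\,b_0^2,\qquad\|v-u\|_{C^N}\le C\vartheta^2s.$$
By (4.2),
$$\int_D(v-u)(x,t)\,dx=\varsigma c_*\vartheta^2s\int_0^tb_0^2,$$
so $\|v-u\|\ge c\vartheta^2s$.

Add the layer (4.6) with $A=\vartheta\eta$ and $b=b_0|\bar v|^{-1/2}$. The functions $v$ and $b$ are bounded in $C^N$, uniformly for small $\vartheta$. The leading term of $B_3[w]$ in (4.7) cancels $B_3[v]$ exactly. Hence
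$$\mathcal J(v+w)\le C(\vartheta^2\eta^2+h^4),\qquad\|w\|_\infty\le C\vartheta\eta,\qquad\|\partial_x^kw\|_\infty\le C\vartheta M,$$
with $C$ independent of $\vartheta$. Fix $\vartheta$ small. All three constraints then hold strictly for small $\eta$. Finally, $\|w\|\le C\eta h^{1/2}\le Cs\eta^{1/2}$, so $\|v+w-u\|\ge c's$ for small $\eta$. ∎

**Remark 4.1 (A stable penalty).** Up to sign, $\tilde B_2$ and $\tilde B_3$ are the jumps of the chemical potential $\kappa f(v)-v_{xx}$ and of its derivative. Let $\tilde{\mathcal J}$ be the loss that uses them in place of $B_2$ and $B_3$. The proof of (4.12) needs only the bound $\|v\|_\infty\le K$. It therefore gives
$$\|v-u\|^2\le C_K\tilde{\mathcal J}(v)$$
with no assumption on derivatives. This is a periodic counterpart of the estimate in [9]. The auxiliary variable in [5] approximates $v_{xx}$ alone and does not have this effect. Indeed, by Lemma 2.1, each of our networks can be paired with a second network that approximates its second derivative in $C^2$.

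### 4.4. Examples

**Incorrect mass for every initial datum.** In Lemma 4.1 take $s>0$, $\beta_0=\beta_1=\beta_2=0$ and $\int_0^T\beta_3=1$. The resulting function has $\mathcal J_2(v)=0$, and (4.2) gives
$$\int_Dv(x,T)\,dx=\int_D\psi+s.$$
By Theorem 4.1(b), $v$ is the limit in $\mathcal C_2$ of uniformly bounded networks with vanishing loss. The true solution conserves mass, so no estimate $\|u_\theta-u\|\le\omega(\mathcal J(u_\theta))$ with $\omega(0+)=0$ can hold. Taking functions of $x_1$ alone gives counterexamples on periodic boxes in every dimension.

**The benchmark of [5].** The one-dimensional CH experiment in [5] has $\psi=-\cos2\pi x$. Since $u(1,0)=-1$, both bounds of Theorem 4.3 apply:
$$\mathcal E_1\asymp\min\{1,\eta M\},\qquad\mathcal E_3\asymp\min\{1,\eta+\eta^{5/3}M^{1/3}\}.$$
The loss displayed for that experiment penalizes only $B_0$ and $B_1$ at the boundary. By Lemma 4.1 it has exact zeros other than $u$. By Theorem 4.1(a), adding the two missing penalties leaves each of its $C^4$ zeros as a limit of networks with vanishing loss.

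## 5. Conclusion

For the one-dimensional equations with smooth periodic data, we have shown the following.

- For AC, the loss controls the $L^2$ error at the optimal rate, independently of the network.
- For CH, relaxation in $C([0,T];L^p)$, $1\le p<\infty$, retains at $C^4$ functions exactly the periodic penalties of order $j\le2-3/p$.
- For uniformly bounded CH networks, the $L^2$ error is $O(\eta+\eta^{2-1/k}M^{1/k})$. Under the hypotheses of Theorem 4.3, this is sharp until it reaches order one.
- Penalizing the jumps of the chemical potential and its derivative restores a linear estimate for uniformly bounded networks.

These results describe what the value of the loss can certify. We have not bounded the widths of the counterexamples, and we do not claim that a particular optimizer finds them.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 4.1.** Choose polynomials $\Pi_j$ with $[\partial_x^i\Pi_j]=1$ for $i=j$ and $0$ for the other $i\le3$. Put $\Pi=\sum_j\beta_j(t)\Pi_j(x)$.

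Let $m=2N+2$. Write $H_*^m(E)$ for the functions in $H^m(0,T;E)$ whose time derivatives of order less than $m$ vanish at zero, and set
$$\mathcal Z=H_*^{m+1}(L^2(D))\cap H_*^m(H^4(\mathbb T)),\qquad\mathcal Y=H_*^m(L^2(D)).$$
Since $H_*^m(H^4(D))$ is an algebra, the map $(s,z)\mapsto R[u+s\Pi+z]$ is a continuous polynomial map from $\mathbb R\times\mathcal Z$ to $\mathcal Y$. It vanishes at the origin, where its derivative in $z$ is
$$z\mapsto z_t+z_{xxxx}-\kappa(f'(u)z)_{xx}.$$
The operator $\partial_t+\partial_x^4$ is an isomorphism from $\mathcal Z$ to $\mathcal Y$, by Fourier series. The remaining term is compact, and the full operator is injective by the $L^2$ energy estimate. It is therefore an isomorphism. The implicit function theorem gives a zero $z$ with $\|z\|_{\mathcal Z}\le C|s|$.

Put $d=s\Pi+z$ and $v=u+d$. In $\Omega$,
$$d_{xxxx}=-d_t+\kappa\big(f(u+d)-f(u)\big)_{xx}.$$
Induction gives $\|d\|_{H^{m-i}(0,T;H^{4+2i}(D))}\le C|s|$ for $0\le i\le N+1$. Sobolev embedding yields $\|d\|_{C^N}\le C|s|$. The initial and boundary values are as required by construction. ∎

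**Proof of Lemma 4.2.** Define a right inverse $\mathcal G$ of $\partial_\tau+\partial_y^4$ on profiles as follows. On a mode $n\ne0$, convolve with $G_n$. On the zero mode, integrate four times from $+\infty$ for $y>0$ and from $-\infty$ for $y<0$.

This operator acts separately at each $t$ and preserves the bounds $\mathcal O(\cdot)$. For nonzero modes, derivatives of order at most three are bounded by convolution, and higher ones by the differential equation. The nonzero modes of its output are $C^3$ across $y=0$.

Multiply $v$ by a cutoff supported in $|\xi|<1$ and equal to one on $\operatorname{supp}\chi$. Let $v^h(y,t)$ be the result evaluated at $\xi=hy$. Put
$$\mathcal N(W)=f'(v^h)W+3v^hW^2+W^3,\qquad\Phi(W)=\kappa h^2\partial_y^2\mathcal N(W)-h^4\partial_tW.$$
In the region where $\chi=1$,
$$h^4\big(R[v+w]-R[v]\big)=(\partial_\tau+\partial_y^4)W-\Phi(W). \tag{A.1}$$
If $W,W'=\mathcal O(A)$ and $W-W'=\mathcal O(A')$, the product rule gives $\Phi(W)-\Phi(W')=\mathcal O(\nu A')$. Hence the iterates
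$$W^{(0)}=V,\qquad W^{(i+1)}=V+\mathcal G\Phi(W^{(i)})$$
satisfy $W^{(i+1)}-W^{(i)}=\mathcal O(\nu^{i+1}A)$ for each fixed $i$. They vanish for $t\notin S$.

Take $W=W^{(i+1)}$. The right side of (A.1) is then
$$\Phi(W^{(i)})-\Phi(W^{(i+1)})=\mathcal O(\nu^{i+2}A).$$
Since $A\le C/h$, this is $O(h^6)$ once $(i+2)\gamma\ge7$. Where $\chi\ne1$ we have $|y|\ge c/h$, so $w$ and its derivatives are smaller than any power of $h$. This proves (4.3). Estimate (4.4) follows from $W=\mathcal O(A)$ by scaling.

For $j\le3$, the construction of $\mathcal G$ gives
$$[\partial_y^jW]=[\partial_y^jV]+[\partial_y^j\langle W\rangle].$$
To evaluate the last term, put $A_*=A^2+A^3$. The means satisfy
$$\partial_y^4\langle W^{(i+1)}\rangle=\kappa h^2\partial_y^2\langle\mathcal N(W^{(i)})\rangle-h^4\partial_t\langle W^{(i)}\rangle, \tag{A.2}$$
and $\langle\mathcal N(W^{(i)})\rangle=f'(v^h)\langle W^{(i)}\rangle+\mathcal O(A_*)$. Starting from $\langle V\rangle=0$, induction gives $\langle W^{(i)}\rangle=\mathcal O(h^2A_*)$.

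In the quadratic and cubic terms of $\mathcal N$, replacing $W^{(i)}$ by $V$ costs $\mathcal O(\nu A_*)$. Replacing $v^h$ by $v_\pm$ costs $\mathcal O(hA^2)$. Integrating (A.2) twice from infinity, we conclude that
$$\partial_y^2\langle W\rangle=\kappa h^2\big(Q+\mathcal O((h+\nu)A_*)\big).$$
Every rapidly decreasing function $Z$ that is smooth on the two closed half-lines satisfies
$$[Z]=\int_{\mathbb R}yZ''\,dy,\qquad[Z']=-\int_{\mathbb R}Z''\,dy,$$
where $Z''$ is taken away from zero. Applying this to $Z=\langle W\rangle$ proves (4.5) for $j=0,1$. The cases $j=2,3$ follow by taking jumps directly. Only finitely many iterations and differentiations were used, which proves the last assertion of the lemma. ∎

**Proof of Lemma 4.3.** Let $F=R[v+e]-R[v]$. Then $\|F\|+\|e(\cdot,0)\|\le C$, and
$$e_t+e_{xxxx}-\kappa\big(e^3+3ve^2+f'(v)e\big)_{xx}=F. \tag{A.3}$$
Choose $\zeta\in C_c^\infty(I;[0,1])$ equal to one on $I'$, with $|\zeta'|\le C/r$ and $|\zeta''|\le C/r^2$. At each time put
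$$X=\int\zeta^5e_{xx}^2,\qquad Y=r^{-2}\int\zeta^3e_x^2,\qquad Z=r^{-4}\int\zeta e^2,\qquad H=\|\zeta e\|_{L^\infty(I)}.$$
Integration by parts gives $Y\le\sqrt{XZ}+C\sqrt{YZ}$, so $Y\le2\sqrt{XZ}+CZ$. Also,
$$(\zeta^5e)_{xx}=\zeta^{5/2}\big(\zeta^{5/2}e_{xx}+\varrho\big),\qquad\|\varrho\|_{L^2(I)}^2\le C(Y+Z).$$

Multiply (A.3) by $\zeta^5e$ and integrate. The cubic term contributes
$$3\kappa\int\zeta^5e^2e_x^2-\frac{3\kappa}4\int(\zeta^5)''e^4\ge-Cr^{-2}\int\zeta^3e^4.$$
In the other spatial terms, move two derivatives onto $\zeta^5e$. Young's inequality and $r\le2$ then give
$$\frac d{dt}\int\zeta^5e^2+X\le C\Big(Z+r^{-2}\int\zeta^3e^4+\|F(t)\|^2\Big)\le C\big(r^{-4}\mu H+r^{-2}\mu H^3+\|F(t)\|^2\big). \tag{A.4}$$

To estimate $H$, take $x$ with $\zeta(x)>0$ and let $0<\lambda\le cr$. On the interval $J$ centered at $x$ with length $\lambda\zeta(x)$, we have $\zeta\ge\zeta(x)/2$. The scaled Sobolev inequality
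$$|e(x)|\le C\big(|J|^{-1}\|e\|_{L^1(J)}+|J|^{3/2}\|e_{xx}\|_{L^2(J)}\big)$$
therefore gives $H\le C(\mu/\lambda+\lambda^{3/2}X^{1/2})$. Optimizing over $\lambda$, or choosing $\lambda=cr$, we obtain respectively
$$H\le C\big(\mu/r+\mu^{3/5}X^{1/5}\big),\qquad H^2\le C\big(\mu^2/r^2+r^3X\big). \tag{A.5}$$

By the first of these inequalities and Young's inequality, the right side of (A.4) is at most
$$\tfrac12X+Cr^{-5}(\mu^2+\mu^4+\mu^7)+C\|F(t)\|^2.$$
Since $\mu\le1$, integration in time gives $\int_0^TX\le C(1+r^{-5}\int_0^T\mu^2)$. The second inequality in (A.5) now yields
$$\int_0^TH^2\le C\Big(r^3+r^{-2}\int_0^T\mu^2\Big).$$
The lemma follows because $\int_{I'}|e|^3\le\mu H^2$. ∎
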